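# The Complexity of Common Off-Equilibrium Beliefs: Correlated Perfection and Correlated Properness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated perfect equilibrium (CPE), introduced by Kline, Huang and Man, derives all off-equilibrium beliefs from one perturbation of a direct mediator's distribution. We ask how far this idea can be pushed before correlation loses its computational advantage over Nash equilibrium. Although the set of CPEs can be disconnected, an exact CPE can be found in time polynomial in the total number of strategies and the length of the integer payoffs, given access to expected payoffs under independent mixing. The perturbation can also be made to rank mistakes by any given order of iterated weak dominance. Ranking mistakes by equilibrium payoffs, as in Myerson's proper equilibrium, is different. Finding the resulting direct-mechanism refinement, *correlated proper equilibrium*, is PPAD-complete with two players. With $n$ players, at most three strategies each and bounded integer payoffs, uncoupled players can find a CPE with polynomial communication, but need $2^{\Omega(\sqrt n)}$ bits to find a correlated proper equilibrium.

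**Keywords:** Correlated Equilibrium, Perfection, Properness, Succinct Games, Communication Complexity

**JEL classification codes:** C63, C72

## 1. Introduction

One of the strongest arguments for correlated equilibrium (Aumann, 1974) is that players can find one. It can be computed in polynomial time even in many games whose payoff tables are exponentially large (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015). Players who know only their own payoffs can reach one with polynomial communication (Hart and Mansour, 2010). Nash equilibrium is hard in both senses (Chen, Deng and Teng, 2009; Babichenko and Rubinstein, 2017).

Kline, Huang and Man (2026), henceforth KHM, extend the common prior of correlated equilibrium to events of probability zero. In their *correlated perfect equilibrium* (CPE), one completely mixed perturbation of the mediator's distribution must justify every strategy that is used. They obtain existence from Selten's (1975) theorem, and hence from a fixed point. They also propose CPE as a base for stronger refinements that restrict the relative likelihood of mistakes. Can players agree on off-equilibrium beliefs, and on which mistakes are more likely, without solving a problem as hard as Nash equilibrium?

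We show that the answer depends on how mistakes are ranked. Throughout, as in KHM, the mediator's messages are the players' strategies.

Our first result (Theorem 1) is that perfection preserves tractability. Suppose that payoffs are integers and that expected payoffs under independent mixing can be evaluated. Then an exact CPE and its supporting perturbation can be found in time polynomial in the payoff length and the *sum* of the sizes of the strategy sets. This covers polymatrix, graphical, anonymous and congestion games with any number of players, and it yields an uncoupled protocol with polynomial communication. Given any order of iterated weak dominance, the perturbation can also make strategies eliminated earlier infinitely less likely than those that survive longer. This implements, to all orders, a restriction that KHM suggest. The proof uses no fixed-point theorem.

Our second result is that ranking mistakes by their equilibrium payoffs destroys tractability. We define *correlated proper equilibrium* by imposing Myerson's (1978) inequality on the common perturbation. This requirement can force the mediator to compute a fixed point: for every Lipschitz self-map of a cube, we construct a game in which every profile played in a correlated proper equilibrium encodes an approximate fixed point (Theorem 2). Uncoupled protocols therefore need $2^{\Omega(\sqrt n)}$ bits with $n$ players (Corollary 2). With two players and explicit payoff matrices, the problem is PPAD-complete (Theorem 3).

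KHM also ask whether CPEs are the perfect equilibria of an auxiliary zero-sum game like that of Hart and Schmeidler (1989). We give a game with exactly two CPEs. The perfect equilibria of a finite two-person zero-sum game form a connected set, so no such representation through a continuous map exists.

Section 2 defines the solution concepts. Section 3 presents the algorithm and the example, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the Appendix.

### Related Literature

Earlier refinements of correlated equilibrium rest on players' trembles (Myerson, 1986; Dhillon and Mertens, 1996; Luo, Qiao and Sun, 2022). Marchesi and Gatti (2021) compute a trembling-hand refinement of extensive-form correlated equilibrium in polynomial time, as the limit of a perturbed linear program. Such a program does not supply the perturbation that CPE requires. In it a player conditions on the strategy she intends, whereas in CPE she conditions on the strategy that the perturbed distribution assigns to her.

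Theorem 1 builds on three known ideas. The stationarity identity is due to Hart and Schmeidler (1989) and Nau and McCardle (1990). Discarding transient states of a dual vector comes from Myerson's (1997) dual reduction. Running the ellipsoid method on an infeasible dual system is due to Papadimitriou and Roughgarden (2008), and we use the pure-profile version of Jiang and Leyton-Brown (2015). What we add is a way to handle a nonconvex target when the dual vectors are known only through a short list of profiles.

Theorems 2 and 3 use the purification gate of Deligkas, Fearnley, Hollender and Melissourgos (2022) and their trees of such gates. Our observation is that properness implements this gate under arbitrary correlation. Anagnostides et al. (2026a) prove that correlated equilibria of prescribed polynomial support are PPAD-hard in polytope games. Anagnostides et al. (2026b) prove PPAD-hardness for correlated equilibria whose conditional payoffs are constant across recommendations. Here the strategy sets are listed explicitly, and hardness comes from off-equilibrium beliefs. For the computation of proper Nash equilibria, see Sørensen (2012) and Zhang et al. (2026).

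## 2. Preliminaries

A game has players $i=1,\dots,n$, pairwise disjoint finite strategy sets $S_i$, and payoffs $u_i$ on $S=\prod_iS_i$. Let $m=\sum_i|S_i|$. For $a,b\in S_i$, the gain from replacing $a$ by $b$ is

$$
g_{ab}(s)=\begin{cases}u_i(b,s_{-i})-u_i(s)&\text{if }s_i=a,\\0&\text{otherwise.}\end{cases}
$$

For a function $\phi$ and a nonnegative measure $\mu$ on $S$, write $\phi(\mu)=\sum_s\mu(s)\phi(s)$. We say that $\mu$ is *obedient at* $a\in S_i$ if $g_{ab}(\mu)\le0$ for all $b\in S_i$, and that it *uses* $a$ if the marginal $\mu_i(a)$ is positive. A correlated equilibrium is a distribution that is obedient at every strategy.

**Definition 1** (KHM). A distribution $\rho$ is a *correlated perfect equilibrium* if it is the limit of completely mixed distributions $\rho^k$, each obedient at every strategy that $\rho$ uses. We call $(\rho^k)$ a *supporting sequence*.

A correlated equilibrium $\rho$ is thus a CPE exactly when some measure $\mu$ with full support is obedient at all strategies that $\rho$ uses. Given such a $\mu$, normalize $\rho+\mu/k$.

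### Two Ways to Rank Mistakes

The first ranking is by dominance. An *elimination sequence* is a chain of nonempty product sets

$$S=S^0\supsetneq S^1\supsetneq\dots\supsetneq S^R$$

in which each strategy in $S_i^r\setminus S_i^{r+1}$ is weakly dominated, against $S^r_{-i}$, by a mixture of strategies in $S_i^{r+1}$. Iterated admissibility is one example. The trivial chain, with $R=0$, is another.

**Definition 2.** A CPE *respects* an elimination sequence if it has a supporting sequence such that, for every $r$, $\rho^k(s)/\rho^k(s')\to0$ whenever $s\notin S^r$ and $s'\in S^r$.

If $S^1$ is the set of undominated profiles, this makes dominated strategies infinitely less likely than undominated ones. KHM propose that restriction in the spirit of strong belief (Battigalli and Siniscalchi, 2002).

The second ranking is by payoffs under the perturbation itself.

**Definition 3.** For $\varepsilon\in(0,1)$, a completely mixed distribution $\rho$ is *$\varepsilon$-proper* if, for all $i$ and all $a,b\in S_i$,

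$$
g_{ab}(\rho)>0\quad\Longrightarrow\quad\rho(a,s_{-i})\le\varepsilon\,\rho(b,s_{-i})\ \text{ for all }s_{-i}.\tag{1}
$$

A *correlated proper equilibrium* is a limit of $\varepsilon_k$-proper distributions with $\varepsilon_k\to0$.

We write $a\ll b$ for the conclusion of (1). If a player who is told $a$ would rather play $b$, her opponents regard $a$ as much less likely than $b$, whatever they have been told. This is the correlated form of respect for preferences (Blume, Brandenburger and Dekel, 1991). As with Nash equilibrium (van Damme, 1984; Kohlberg and Mertens, 1986), it disciplines play off the path in every tree with the given normal form.

**Lemma 1.**

(i) *Every proper equilibrium is a correlated proper equilibrium, so one exists. Every correlated proper equilibrium is a CPE.*

(ii) *Let the game be the normal form of a finite extensive game with perfect recall and positive chance probabilities. Let $\rho^k$ be $\varepsilon_k$-proper with $\varepsilon_k\to0$. Fix a subgame and condition $\rho^k$ on the profiles that allow it to be reached. Every limit point of the induced distributions of continuation strategies is a correlated equilibrium of that subgame.*

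## 3. Computing a Correlated Perfect Equilibrium

An *expectation oracle* returns the exact value of $u_i(\pi)$ for any player $i$ and any rational product distribution $\pi$.

**Theorem 1.** *There is a deterministic algorithm with the following property. It is given the strategy sets, an elimination sequence, a bound $U\ge2$, and an expectation oracle for a game with integer payoffs in $[-U,U]$. Using time and oracle calls polynomial in $m$ and $\log U$, it outputs rational distributions $\rho,\mu_0,\dots,\mu_R$ such that:*

(i) *$\rho$ is a correlated equilibrium supported on at most $m^2$ profiles, all in $S^R$;*

(ii) *$\mu_r$ has support exactly $S^r$ and is obedient at every strategy that $\rho$ uses. It is given as a mixture of the uniform distributions on $S^r,\dots,S^R$ and at most $m^2$ point masses.*

*In particular, $\rho$ is a CPE that respects the elimination sequence.*

For the last assertion, normalize $\rho+\sum_{r=0}^R\varepsilon^{R+1-r}\mu_r$ and let $\varepsilon\to0$.

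In an *uncoupled protocol*, each player initially knows the strategy sets, the payoff bound and her own payoff function, and the players exchange public messages.

**Corollary 1.** *Consider games with integer payoffs in $[-U,U]$.*

(i) *An exact CPE can be computed in polynomial time in every class where $m$, $\log U$ and the time to evaluate the expectation oracle are polynomial in the input length.*

(ii) *An uncoupled protocol finds an exact CPE with a number of bits polynomial in $m$ and $\log U$.*

(iii) *In explicit, graphical and polymatrix games, a CPE that respects iterated admissibility can be computed in polynomial time.*

The hypotheses in (i) are those under which Papadimitriou and Roughgarden (2008) compute an ordinary correlated equilibrium. They verify them for the classes named in the Introduction.

To see the idea of the proof, regard each deviation $(a,b)$ as a directed edge. Up to scale, a dual vector in the sense of KHM is a set of rates $q\ge0$ on the edges with $\sum_eq_eg_e(s)\ge0$ at every profile. Suppose that every edge in its support lies on a cycle of that support. Then the associated Markov chains have completely mixed stationary distributions, the weighted gain vanishes identically, and $q$ is no obstacle to a completely mixed perturbation. If some edge lies on no cycle, we set its incentive constraint aside. The strategy at the tail of that edge must then go unused in equilibrium. Running the successive dual vectors at widely separated speeds shows that all these strategies can be avoided at once.

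The difficulty is that we cannot check a dual vector at exponentially many profiles. We check it on a short list, and a later step may refute it. Restarting after each refutation could take exponentially long. But the property of lying on no cycle survives the deletion of edges. For this reason we set aside single edges rather than whole strategies, and no decision to set an edge aside ever needs to be revised.

### An Illustrative Example

Consider the following game, in which player 3 chooses $x_3$ or $y_3$.

| | $x_2,x_3$ | $y_2,x_3$ | $x_2,y_3$ | $y_2,y_3$ |
|---|---|---|---|---|
| $x_1$ | $1,-1,0$ | $-1,1,0$ | $0,0,0$ | $0,0,-2$ |
| $y_1$ | $-1,1,0$ | $1,-1,0$ | $0,0,-2$ | $-1,-1,1$ |

Let $\sigma$ be uniform on the four profiles containing $x_3$, and let $\tau$ be the point mass at $(x_1,x_2,y_3)$.

Put rate one on both edges of player 1, both edges of player 2, and the edge $(y_3,x_3)$. The total gain is zero on the supports of $\sigma$ and $\tau$, and one at the other three profiles. No correlated equilibrium charges those three. All unilateral gains vanish at $\tau$, so the mass on $x_3$ must be a correlated equilibrium of matching pennies. Hence the correlated equilibria form the segment $[\sigma,\tau]$.

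An interior point of the segment uses every strategy. It is not a CPE, because no correlated equilibrium is completely mixed. Both endpoints are CPEs (Appendix B). The edge $(y_3,x_3)$ lies on no cycle of the dual vector above, and avoiding its tail selects $\sigma$.

The set of CPEs is therefore $\{\sigma,\tau\}$. It is not a continuous image of the set of perfect equilibria of any finite two-person zero-sum game, since that set is connected (Appendix B).

## 4. The Hardness of Correlated Properness

Suppose that a player has a safe strategy $c$ and two bets on an event, one for and one against, whose average is strictly better than $c$. Whatever she believes when told $c$, she prefers one of the bets. By (1), that bet is much more likely than $c$ at *every* profile of the other players. An observer who is paid to compare that bet with $c$ then has the same best reply after each of her own recommendations. The mediator can no longer make her randomize in equilibrium. Repeating this device removes almost all the randomness on which correlation depends.

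**Theorem 2.** *Let $f:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz in the maximum norm, with $\lambda\ge1$, and let $\delta\in(0,1]$. There are a game and a map $\xi:S\to[0,1]^d$ such that*

$$\|f(\xi(s))-\xi(s)\|_\infty\le\delta$$

*for every profile $s$ in the support of every correlated proper equilibrium.*

*The game has at most $27d\lambda/\delta^2$ players, at most three strategies per player, and payoffs in $\{-1,0,1,2\}$. The players form $d$ groups, and payoffs in group $j$ depend on $f$ only through $f_j$. The groups, the strategy sets and $\xi$ depend only on $d$, $\lambda$ and $\delta$.*

Applying the theorem to a map whose fixed points are Nash equilibria gives an unconditional lower bound.

**Corollary 2.** *Consider $n$-player games with at most three strategies per player and payoffs in $\{-1,0,1,2\}$. Suppose that in every such game a randomized uncoupled protocol announces, with probability at least $2/3$, a profile in the support of some correlated proper equilibrium. Then it communicates $2^{\Omega(\sqrt n)}$ bits in the worst case.*

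On the same games, Corollary 1 gives an entire CPE with polynomially many bits. The next result shows that computational hardness does not require many players.

**Theorem 3.** *Finding a correlated proper equilibrium of a two-player game, given by rational payoff matrices, is PPAD-complete, in the sense that it is polynomial-time equivalent to finding a Nash equilibrium of a two-player game. Hardness holds for payoffs in $\{-1,0,\dots,5\}$, even if only the set of strategies used by player 1 is requested.*

## 5. Conclusion

A common source of off-equilibrium beliefs is compatible with the standard computational guarantees for correlated equilibrium. So is a ranking of mistakes fixed in advance by iterated dominance. When the ranking must agree with the payoffs that the perturbation itself generates, the difficulty of Nash equilibrium returns.

The lower bounds depend on the direct mechanism, in which each mistake carries a single belief. Suppose instead that players have three strategies and the mediator may recommend any permutation of the weights $(1,\varepsilon,\varepsilon^2)$, as in the auxiliary game of Kohlberg and Mertens (1986). In a correlated equilibrium of that game, each recommended ranking agrees with the conditional payoffs. For a given $\varepsilon$, such an equilibrium can be found with polynomial communication. Direct messages thus keep perfection tractable but are costly for properness.

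Two questions remain open. We do not know whether correlated properness is tractable when every player has two strategies. Nor do we know whether, with many players, one can efficiently find a CPE that is also acceptable in the sense of Myerson (1986).

## Appendix A. Omitted Proofs

### Proof of Lemma 1

(i) For a completely mixed product distribution $\pi$,

$$g_{ab}(\pi)=\pi_i(a)\,[u_i(b,\pi_{-i})-u_i(a,\pi_{-i})],\tag{2}$$

so (1) is Myerson's condition. Proper equilibria exist by Myerson (1978). Now let $\rho^k\to\rho$ with $\rho^k$ $\varepsilon_k$-proper, and suppose that $\rho$ uses $a$. For large $k$ we have $\rho_i^k(a)>\varepsilon_k$, which rules out $a\ll b$ for every $b$. So $\rho^k$ is obedient at $a$.

(ii) The profiles that allow the subgame to be reached form a product set $Y$. Let $a\in Y_i$, and let $b$ differ from $a$ only inside the subgame, so that $b\in Y_i$. The function $g_{ab}$ vanishes off $Y$. On $\{a\}\times Y_{-i}$ it equals the gain within the subgame times the chance probability of the path to the subgame. By (1), either $g_{ab}(\rho^k)\le0$ or $\rho^k(\{a\}\times Y_{-i})\le\varepsilon_k\rho^k(Y)$. In both cases

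$$g_{ab}(\rho^k)/\rho^k(Y)\le\varepsilon_k\max_s|g_{ab}(s)|.$$

Sum over all $a\in Y_i$ with a given continuation, replacing it by a given alternative, and pass to the limit. ∎

### Proof of Theorem 1

Let $A=S^R$. Let $E$ be the set of *edges* $(a,b)$, where $a\ne b$ belong to the same $A_i$; we call $a$ the tail. Then $|E|<m^2$. For $q\in\mathbb R^E$, write $q\cdot g=\sum_{e\in E}q_eg_e$. Let $\upsilon_r$ be the uniform distribution on $S^r$. Formula (2) holds for every product distribution, so the oracle evaluates $q\cdot g(\pi)$. We use four standard facts.

**Stationarity.** Let $q\ge0$, and extend it by zero to all pairs of strategies. A product distribution $\pi$ is *stationary* for $q$ if

$$\pi_i(a)\sum_bq_{ab}=\sum_b\pi_i(b)q_{ba}\qquad\text{for all }i\text{ and }a\in S_i.$$

By (2), this implies $q\cdot g(\pi)=0$. A stationary $\pi$ supported in $A$ always exists. If every edge in the support of $q$ lies on a directed cycle of that support, all states are recurrent. There is then a stationary $\pi$ with support exactly $S^r$, for any $r$. In both cases linear programming finds $\pi$.

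**Rounding.** Suppose that we can evaluate $\phi$ at product distributions. Given such a $\pi$, we can find $s$ in its support with $\phi(s)\le\phi(\pi)$. Fix one player's strategy at a time, within the support, without raising the expectation.

**The ellipsoid method** (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.1). Consider a system of linear inequalities, each of encoding length at most $B$. Suppose that a procedure returns, for every rational point, an inequality of the system that the point violates. Then, with time and calls polynomial in $B$ and the dimension, we obtain returned inequalities that have no common solution. Indeed, the emptiness test must answer "empty," and its run is also a valid run on the subsystem returned.

**Farkas' lemma.** For $F\subseteq E$ and $L\subseteq S$, define the cone

$$D(F,L)=\{q\in\mathbb R^E_+:\ \operatorname{supp}q\subseteq F,\ \ q\cdot g(s)\ge0\text{ for all }s\in L\}.$$

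If $w\in\mathbb R^E$ satisfies $q\cdot w\le0$ for all $q\in D(F,L)$, there is a measure $\nu\ge0$ on $L$ with

$$w_e+g_e(\nu)\le0\qquad\text{for all }e\in F.\tag{3}$$

Let $H(F,L)$ be the union of the supports of the members of $D(F,L)$. Some member is at least one on all of $H(F,L)$. For an explicit list $L$, this set is computable by linear programming. It can only shrink when $F$ shrinks or $L$ grows.

**Step 1: setting edges aside.** Start with $F=E$ and $L=\emptyset$. We run stages $r=R,R-1,\dots,0$. Stage $r$ repeats the following, with $H=H(F,L\cap S^r)$.

*Case 1: some edge of $H$ lies on no directed cycle of $H$.* Remove one such edge from $F$. If it is the $j$th edge removed overall, call it $e_j$, let $F_j$ be the set $F$ just before its removal, and put $r_j=r$.

*Case 2: every edge of $H$ lies on a directed cycle of $H$.* Consider the system

$$
\begin{aligned}
&q_e\ge1\ \ (e\in H),\qquad q_e=0\ \ (e\notin H),\qquad q\cdot g(\upsilon_r)\ge1,\\
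&q\cdot g(s)\ge0\ \ (s\in S^r).
\end{aligned}\tag{4}
$$

We can find a violated inequality at every rational $q$. The first line is checked directly, so suppose that it holds, and put $\phi=q\cdot g$. Take a stationary $\pi$ with support $S^r$; then $\phi(\pi)=0$. Rounding $-\phi$ from $\upsilon_r$ gives $t\in S^r$ with $\phi(t)\ge1$.

Let $\pi^{(i)}=(t_1,\dots,t_i,\pi_{i+1},\dots,\pi_n)$, and take the first $i$ with $\phi(\pi^{(i)})\ne0$. Then

$$0=\phi(\pi^{(i-1)})=\sum_{a\in S_i^r}\pi_i(a)\,\phi\bigl(a,\pi^{(i-1)}_{-i}\bigr).$$

All weights are positive and the term $a=t_i$ is nonzero, so some term is negative. Rounding from that term gives $s\in S^r$ with $\phi(s)<0$, as required.

The ellipsoid method now gives an infeasible subsystem of (4). Add its profiles to $L$. If $H(F,L\cap S^r)$ has shrunk, continue the stage.

Otherwise every $q\in D(F,L\cap S^r)$ has $q\cdot g(\upsilon_r)\le0$. If one did not, we could add a large multiple of it to a member that is at least one on $H$, and so solve the subsystem. By (3), there is a measure $\nu\ge0$ on $L\cap S^r$ with

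$$g_e(\upsilon_r+\nu)\le0\qquad\text{for every edge }e\text{ in the current set }F.\tag{5}$$

This ends stage $r$. Every repetition but the last shrinks $H$, so each stage has at most $|E|+1$ repetitions.

Let $e_1,\dots,e_K$ be all the edges removed. For the current list $L$, put $H_j=H(F_j,L\cap S^{r_j})$. The sets $F_j$ decrease in $j$ and the sets $S^{r_j}$ increase. Consequently,

$$H_1\supseteq\dots\supseteq H_K,\qquad\text{and }e_j\text{ lies on no directed cycle of }H_j.\tag{6}$$

Both statements remain true whenever $L$ grows.

**Step 2: finding the equilibrium.** Call $e_j$ *active* if $e_j\in H_j$. Let $X$ be the set of tails of active edges, and let $T$ be the set of profiles in $A$ with no coordinate in $X$. Consider the following system in $\beta,q^1,\dots,q^K\in\mathbb R^E$:

$$
\begin{aligned}
&\beta\ge0,&&\beta\cdot g(s)\ge1\ \ (s\in T),\\
&q^j_e\ge1\ (e\in H_j),\quad q^j_e=0\ (e\notin H_j),&&q^j\cdot g(s)\ge0\ \ (s\in A).
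\end{aligned}\tag{7}
$$

Again we can find a violated inequality at every rational point. Suppose that the constraints on the left hold, and let $\Lambda$ be the maximum of one and all coordinates of the point. Put

$$C=1+2U\Lambda m^2,\qquad M=4Cm^2\Lambda,\qquad q=\beta+\sum_{j=1}^KM^jq^j.$$

These numbers have polynomial length. Let $\pi$ be stationary for $q$ and supported in $A$.

Take an active edge $e_j=(a,b)$ of player $i$. Let $Y$ consist of $b$ and all strategies reachable from $b$ in $H_j$. By (6), $a\notin Y$. An edge leaving $Y$ is not in $H_j$, hence not in any later $H_l$, so its rate is at most $\Lambda\sum_{l=0}^{j-1}M^l\le2\Lambda M^{j-1}$. The flows into and out of $Y$ are equal, so

$$\pi_i(a)M^j\le2m\Lambda M^{j-1}.$$

Let $\chi(s)$ count the coordinates of $s$ that lie in $X$. Summing over $X$ gives

$$\chi(\pi)\le2m^2\Lambda/M=1/(2C).$$

If $q^j\cdot g(\pi)<0$ for some $j$, rounding gives a violated inequality. Otherwise $q\cdot g(\pi)=0$ implies $\beta\cdot g(\pi)\le0$. The function $\psi=\beta\cdot g+C\chi$ then has $\psi(\pi)\le1/2$, and rounding gives $s\in A$ with $\psi(s)\le1/2$. Since $|\beta\cdot g|\le C-1$, we have $\psi\ge1$ on $A\setminus T$. So $s\in T$ and $\beta\cdot g(s)<1$, again a violation.

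Obtain an infeasible subsystem of (7) and add its profiles to $L$. If some $H_j$ shrinks, update $X$ and $T$ and repeat Step 2. This happens at most $|E|^2$ times.

If no $H_j$ shrinks, the inequalities of the subsystem that involve $q^j$ are feasible for each $j$, because $A\subseteq S^{r_j}$. No inequality links different blocks of variables. Hence no $\beta\ge0$ satisfies $\beta\cdot g(s)\ge1$ for all $s\in L\cap T$. By Farkas' lemma, there is a distribution $\rho$ on $L\cap T$ with $g_e(\rho)\le0$ for all $e\in E$. A basic solution has at most $|E|+1\le m^2$ atoms.

Repeated use of the definition of an elimination sequence shows that

$$\text{against }S^r_{-i},\text{ each }b\in S_i\text{ is pointwise no better than some mixture on }S_i^r.\tag{8}$$

Taking $r=R$, we see that $\rho$ is a correlated equilibrium of the whole game. It uses no strategy in $X$. This proves (i).

**Step 3: completing the perturbation.** Fix $r$. Let $e_1,\dots,e_p$ be the edges removed by the end of stage $r$; each has $S^{r_j}\subseteq S^r$. The measure in (5) has support $S^r$ and nonpositive gain on every other edge.

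Go through $j=p,p-1,\dots,1$. If $e_j$ is not active, apply (3) with $w$ the unit vector at $e_j$. This gives a measure on $L\cap S^{r_j}$ with gain at most $-1$ on $e_j$ and nonpositive gain on all of $F_j$. Add enough of it to make the gain on $e_j$ nonpositive. Nothing obtained earlier is lost, because $F_j=E\setminus\{e_1,\dots,e_{j-1}\}$. We end with a measure $\tilde\mu_r$ of support $S^r$ such that

$$g_{ab}(\tilde\mu_r)\le0\qquad\text{for all }i,\ a\in A_i\setminus X,\ b\in A_i.$$

It remains to handle deviations to eliminated strategies. By downward induction on $r$, we construct $\mu_r$ with support $S^r$ such that, for all $i$ and $a\in A_i\setminus X$,

$$g_{ab}(\mu_r)\le0\ \text{ for all }b\in S_i,\quad\text{strictly if }b\in S_i^r\setminus A_i.\tag{9}$$

By (8), $\mu_R=\tilde\mu_R$ works. For $r<R$, let $\mu_r$ be $\tilde\mu_r$ plus a large multiple of $\mu_{r+1}$. Then (9) holds for $b\in S_i^{r+1}$. A strategy $b\in S_i^r\setminus S_i^{r+1}$ is weakly dominated against $S^r_{-i}$ by a mixture on $S_i^{r+1}$. As $\mu_r(a,\cdot)$ has support $S^r_{-i}$, it follows that $g_{ab}(\mu_r)<0$. For $b\notin S_i^r$, use (8).

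Thus $\upsilon_r$, plus some nonnegative combination of $\upsilon_{r+1},\dots,\upsilon_R$ and point masses on $L\cap S^r$, is obedient at every $a\in A_i\setminus X$. Finding such a combination is a linear program of polynomial size with at most $m^2$ constraints besides nonnegativity. A normalized basic solution satisfies (ii). ∎

### Proof of Corollary 1

Part (i) is Theorem 1 with $R=0$. For (ii), all players run that algorithm, and player $i$ publicly answers each query about $u_i$. The answers are rationals of polynomial length.

For (iii), it suffices to compute iterated admissibility, which has at most $m$ rounds. To test a strategy, maximize the gain of a mixture over it against the uniform distribution on the surviving profiles, subject to a nonnegative gain at each of them. In explicit and graphical games this is a linear program of polynomial size. In polymatrix games the least gain is a sum of one minimum per opponent, so one auxiliary variable per opponent suffices. ∎

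### Proof of Theorem 2

A *bit* is a player with strategies $0$ and $1$ who earns zero from strategy $0$. At an $\varepsilon$-proper distribution, she is *settled at $1$* if $0\ll1$, and *settled at $0$* if $1\ll0$. By (1), she is settled at $1$ if strategy $1$ has positive expected payoff after each recommendation. She is settled at $0$ if it has negative expected payoff after each.

**Splitters.** A splitter attaches three new players to an input bit. The first has strategies $c$, $+$ and $-$, with the following payoffs.

| | input plays $1$ | input plays $0$ |
|---|---|---|
| $c$ | $0$ | $0$ |
| $+$ | $2$ | $-1$ |
| $-$ | $-1$ | $2$ |

The other two are output bits. Write $[t]$ for the indicator that the first player plays $t$. From strategy $1$, the left output earns $[+]-[c]$ and the right output earns $[c]-[-]$.

Let $\varepsilon<1/2$. The gains $g_{c+}(\rho)$ and $g_{c-}(\rho)$ sum to the probability of $c$, which is positive. So $c\ll+$ or $c\ll-$. In the first case the left output is settled at $1$. In the second the right output is settled at $0$. Thus *at least one output is always settled*.

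Suppose that the input is settled at $1$. After any recommendation to the first player, input $1$ is more than twice as likely as input $0$. Then $+$ has positive and $-$ has negative expected payoff, so $-\ll c\ll+$. Both outputs are settled at $1$. Symmetrically, an input settled at $0$ gives $+\ll c\ll-$, and both outputs are settled at $0$.

Now form a binary tree of $\ell-1$ splitters, with one root bit and $\ell$ leaf bits. An unsettled bit other than the root has an unsettled parent and a settled sibling. Hence at most one leaf is unsettled. If the root is settled, all leaves are settled at its value.

**The game.** Put $h=\lceil2/\delta\rceil$ and $\ell=\lceil2\lambda/\delta\rceil\ge2$. Group $j$ consists of $h$ such trees, indexed by $p=1,\dots,h$. Let $\xi_j(s)$ be the fraction of its $h\ell$ leaves that play $1$. From strategy $1$, the root of tree $(j,p)$ earns $1$ if $f_j(\xi(s))\ge p/h$ and $-1$ otherwise. There are $dh(3\ell-2)\le27d\lambda/\delta^2$ players.

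Let $\rho$ be $\varepsilon$-proper with $dh\ell\varepsilon<1/2$. Let $Z$ be the set of profiles in which every settled leaf plays its settled value. By the definition of $\ll$ and a union bound, $Z$ has probability at least $1-dh\ell\varepsilon>1/2$. This holds both unconditionally and conditional on any recommendation to a root. Since each tree has at most one unsettled leaf,

$$\|\xi(s)-\xi(s')\|_\infty\le1/\ell\qquad\text{for all }s,s'\in Z.$$

Fix $s\in Z$ and $j$, and put $y=f_j(\xi(s))$. If $p/h\le y-\lambda/\ell$, root $(j,p)$ earns $1$ from strategy $1$ throughout $Z$, so it is settled at $1$. If $p/h>y+\lambda/\ell$, it is likewise settled at $0$. In either case all its leaves play that value at $s$. Counting trees gives

$$y-\lambda/\ell-1/h\le\xi_j(s)\le y+\lambda/\ell.$$

Thus $\|f(\xi(s))-\xi(s)\|_\infty\le\delta$ on $Z$. The set of profiles that violate this inequality does not depend on $\rho$, and it has probability at most $dh\ell\varepsilon$. It therefore has probability zero in every correlated proper equilibrium. ∎

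### Proof of Corollary 2

Babichenko and Rubinstein (2017) prove the following for some constant $\delta>0$. Consider $d$-player games with two strategies per player and payoffs in $[0,1]$. Every bounded-error randomized uncoupled protocol that finds a $\delta$-Nash equilibrium in all such games communicates $2^{\Omega(d)}$ bits.

Given such a game, identify mixed profiles with points $z\in[0,1]^d$. Let $\Delta_j(z)\in[-1,1]$ be player $j$'s payoff from strategy $1$ minus her payoff from strategy $0$. Let $f_j(z)$ be $z_j+\Delta_j(z)$ truncated to $[0,1]$. The map $f$ is $2d$-Lipschitz, and player $j$ knows $f_j$. If $\Delta_j(z)\ge0$, her regret is

$$(1-z_j)\Delta_j(z)\le\min\{1-z_j,\Delta_j(z)\}=|f_j(z)-z_j|.$$

The other sign is symmetric. So every $z$ with $\|f(z)-z\|_\infty\le\delta$ is a $\delta$-Nash equilibrium.

Theorem 2 gives a game with at most $54d^2/\delta^2$ players, and original player $j$ can simulate group $j$. An announced profile $s$ gives everyone $\xi(s)$. Choose $d=\Theta(\sqrt n)$ and add one-strategy players to reach exactly $n$. ∎

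### Proof of Theorem 3

Finding an exact proper equilibrium of a bimatrix game reduces to a problem in PPAD (Sørensen, 2012). By Lemma 1, so does our problem. Since two-player Nash equilibrium is PPAD-complete (Chen, Deng and Teng, 2009), it remains to prove PPAD-hardness.

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to two rules.

- A NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.

The given NOR gates have two inputs. We also use some with three.

**Step 1: making solutions robust to rounding.** For each original node $v$, add a tree of two PURIFY gates with root $v$ and leaves $v^1,v^2,v^3$. At most one leaf is $\bot$, and all three equal $v$ when $v$ is pure. Add the node

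$$\hat v=\mathrm{NOR}\bigl(\mathrm{NOR}(v^1,v^2),\ \mathrm{NOR}(v^1,v^3),\ \mathrm{NOR}(v^2,v^3)\bigr).$$

If two leaves have the same pure value, $\hat v$ has that value. Let every original gate read $\hat v$ in place of its input $v$. Write $W$ for the node set of the enlarged circuit.

A *rounding* of a solution is a map $W\to\{0,1\}$ that agrees with all its pure values. Given a rounding, decode an original node $v$ as $b$ if all three of its leaves are rounded to $b$, and as $\bot$ otherwise.

If $v$ is decoded as $b$, at least two leaves truly equal $b$, so $\hat v=b$. If $v$ truly equals $b$, it is decoded as $b$. Pure decoded inputs therefore force the required pure decoded outputs, and every PURIFY gate has a pure decoded output. Hence any rounding of a solution of the enlarged circuit yields a solution of the original one.

**Step 2: the game.** Each player $i$ has a reference strategy $c_i$ that earns zero. Player 2 has a strategy $v$, and player 1 a strategy $v'$, for each $v\in W$. Write $[t]$ for the indicator that the opponent plays $t$. Payoffs depend on the gate whose output is $v$.

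| Role of $v$ | Player 1's payoff from $v'$ | Player 2's payoff from $v$ |
|---|---|---|
| output of NOR on $t_1,\dots,t_p$ | $[c_2]-\sum_l[t_l]$ | $[v']-[c_1]$ |
| first output of PURIFY on $t$ | $2[t]-[c_2]$ | $[v']-[c_1]$ |
| second output of PURIFY on $t$ | $2[c_2]-[t]$ | $[c_1]-[v']$ |

In addition, for each $v\in W$, player 1 has *recording* strategies $(v,0)$ and $(v,1)$, and player 2 has a *hiding* strategy $h_v$. Their payoffs are

$$u_1((v,b),\cdot)=4+[h_v]+b\,([v]-[c_2]),\qquad u_2(\cdot,h_v)=4-[(v,0)]-[(v,1)].$$

All payoffs lie in $\{-1,\dots,5\}$. Recording and hiding strategies earn at least $3$, and all others at most $2$.

**Step 3: the perturbation solves the circuit.** Take an $\varepsilon$-proper distribution with $\varepsilon<1/3$. Give a node strategy $t$ of player $i$ the value $1$ if $c_i\ll t$, the value $0$ if $t\ll c_i$, and $\bot$ otherwise. These inequalities hold conditional on every recommendation to the opponent. By (1), a node strategy has value $1$ if its expected payoff is positive given the recommendation $c_i$. It has value $0$ if its expected payoff is negative given its own recommendation.

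Consider a NOR gate with output $v$. If some input is $1$, the expected payoff of $v'$ is negative after every recommendation. So $v'=0$, and then $v=0$. If all of the at most three inputs are $0$, that payoff is positive. So $v'=1$, and then $v=1$.

Consider a PURIFY gate with input $t$ and outputs $v,w$. If $t=1$, then $v'=1$ and $w'=0$, so $v=w=1$. If $t=0$, then $v'=0$ and $w'=1$, so $v=w=0$. In all cases the payoffs of $v'$ and $w'$ sum to $[t]+[c_2]$, which has positive expectation given $c_1$. So $v'=1$ or $w'=1$, and hence $v=1$ or $w=0$.

The values of player 2's node strategies thus solve the enlarged circuit.

**Step 4: the limit reveals a rounding.** Let $\rho$ be a correlated proper equilibrium. Pass to a subsequence of its defining sequence along which all node values are constant.

By Lemma 1, $\rho$ is a correlated equilibrium, so it uses only recording and hiding strategies. Let $\theta$ be the probability that the two players name the same node. Their payoffs are $4+\theta$ and $4-\theta$. Player 1 can secure $4+1/|W|$ by naming a node uniformly at random, so $\theta>0$. If she never named some node $v$, player 2 could secure $4$ by always playing $h_v$. Hence, for every $v$, $\rho$ uses some strategy $(v,b(v))$.

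If $v$ has value $1$, then $(v,0)\ll(v,1)$ along the subsequence, so $\rho$ does not use $(v,0)$. If $v$ has value $0$, then $\rho$ does not use $(v,1)$. The map $v\mapsto b(v)$ is therefore a rounding, and Step 1 completes the reduction. ∎

## Appendix B. Omitted Details in the Example

**Both endpoints are CPEs.** We list weights in the order $(x_1,x_2)$, $(x_1,y_2)$, $(y_1,x_2)$, $(y_1,y_2)$.

For $\tau$, put weights $(1,1,1,1)$ on $x_3$ and $(1,1,1,4)$ on $y_3$. The gains from disobeying $x_1$, $x_2$ and $y_3$ are $-1$, $-1$ and $0$.

For $\sigma$, put weights $(2,3,1,2)$ on $x_3$ and $(2,2,2,2)$ on $y_3$. All four gains of players 1 and 2 are zero, and the gain from disobeying $x_3$ is $-6$.

**Perfect equilibria of a zero-sum game form a connected set.** With two players, the perfect equilibria are the equilibria in undominated mixed strategies (van Damme, 1991, Theorem 3.2.2). In a zero-sum game they are therefore the product of the two sets of undominated optimal strategies.

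For a completely mixed strategy $z$ of the opponent, let $B(z)$ be the set of optimal strategies that do best against $z$ among optimal strategies. Each member of $B(z)$ is undominated, since a dominating strategy would be optimal and better against $z$. Conversely, an undominated optimal strategy is a best reply to some completely mixed $z$, so it lies in $B(z)$. The correspondence $B$ is upper hemicontinuous with nonempty convex values, and its domain is connected. Its image is therefore connected, and so is the product of the two players' images.

**Unused duplicates matter.** Add a copy $y_3'$ of $y_3$. In the measure given for $\sigma$, divide the weights $(2,2,2,2)$ into $(\tfrac14,\tfrac14,\tfrac14,1)$ on $y_3$ and the remainder on $y_3'$. The result has full support and is obedient at every original strategy. Every point of $[\sigma,\tau]$ is then a CPE of the enlarged game. The duplication invariance stated by KHM thus does not extend to copies that receive probability zero, and our results concern the normal form as given.
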